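# Limits of data-independent preconditioning for nested primal–dual methods in Total Variation deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested primal–dual methods for image deblurring are accelerated in practice by scaling matrices of Iterated Tikhonov type. In this paper, we ask how much any choice of matrices can gain in the worst case. We fix a nonnegative blur $A$ with finite support, take the isotropic Total Variation with periodic boundary conditions, and consider splitting schemes that alternate $N$ pixelwise dual projections with linear operations. These operations may depend on the blur in any way, but on the data only through a fixed number of bounded scalar parameters. We bound from below the constants in any estimate of the error $\|A(u-\hat u)\|^2$ by the initial Euclidean distances from the primal and dual solutions, valid for all image sizes, data and starting points. If the transfer function of the blur vanishes on a frequency axis or on the main diagonal, the best rate is $1/N$, and the averaged iterates of the stationary nested primal–dual iterated Tikhonov method attain it. For symmetric blurs of even size, this method is asymptotically optimal up to a factor of four. If the transfer function has no zeros, the best rate is $1/N^2$. For a class of such blurs, which includes denoising, we find for every $N$ the exact optimal constant in estimates that involve only the dual distance.

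**Keywords** Primal–dual methods · Iterated Tikhonov · Preconditioning · Lower complexity bounds · Image deblurring

## 1 Introduction

The subject of this paper is the deblurring problem

$$\operatorname*{argmin}_{u\in\mathbb R^d}\; f(u)+\lambda\sum_x|Wu(x)|,\qquad f(u)=\frac12\|Au-b\|^2, \tag{1}$$

where $A$ is a circular convolution, $b$ is the observed image, $\lambda>0$, and $Wu(x)\in\mathbb R^2$ is the discrete gradient of $u$ at the pixel $x$. The penalty is the isotropic Total Variation [2]. Its proximal operator has no closed form, whereas the projection $\Pi$ onto the dual set $\mathcal B=\{v:\ |v(x)|\le\lambda\ \ \forall x\}$ is computed pixel by pixel.

Nested primal–dual methods [3, 4] replace each proximal evaluation by $k_{\max}$ warm-started dual projections. Aleotti, Bonettini, Donatelli, Prato and Rebegoldi [1] added scaling matrices $P_n$ and obtained the iteration

$$\begin{cases}
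\bar u_n=u_n+\gamma_n(u_n-u_{n-1}),\\
u_n^k=\bar u_n-\alpha_nP_n^{-1}\big(\nabla f(\bar u_n)+W^Tv_n^k\big), & 0\le k\le k_{\max},\\
v_n^{k+1}=\Pi\big(v_n^k+\beta_n\alpha_n^{-1}Wu_n^k\big), & 0\le k<k_{\max},\\
u_{n+1}=\frac1{k_{\max}}\sum_{k=1}^{k_{\max}}u_n^k,\qquad v_{n+1}^0=v_n^{k_{\max}},
\end{cases} \tag{2}$$

started from $u_{-1}=u_0$ and $v_0^0=v_0$. They prove convergence to a saddle point $(\hat u,\hat v)$ under conditions on $\gamma_n$ and $P_n$, without a rate. They also report a marked numerical acceleration for the choice $P_n=A^TA+\nu_nI$, which they call NPDIT. Further preconditioners for deblurring were proposed in [5, 6], and linear preconditioning is also central to [7–9].

It is natural to ask how far better matrices, longer inner loops or better extrapolation rules could carry this acceleration. Classical complexity bounds do not answer the question. They charge for each product with an unknown operator, while in (1) the operators are known, and linear systems built from them are solved by fast Fourier transforms. We therefore make linear algebra free and count only the number $N$ of projections. We study the estimates

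$$\|A(u^{\rm out}-\hat u)\|^2\le c_u^2\,\|u_0-\hat u\|^2+c_v^2\,\|v_0-\hat v\|^2 \tag{3}$$

that the output $u^{\rm out}$ of a method can satisfy for all image sizes, data and starting points. The left-hand side is at most twice the error in the objective function, so our lower bounds apply to that error as well.

**Contribution.** Let $a(\xi)$ and $s(\xi)$ be the moduli of the symbols of $A$ and $W$. Our main result is that the constants in (3) must satisfy

$$\frac{c_u}{a(\xi)}+(2N+1)\,\frac{a(\xi)}{s(\xi)}\,c_v\ \ge\ 1 \tag{4}$$

at every nonzero frequency $\xi$ on an axis or on the main diagonal with $a(\xi)>0$. This holds for each fixed nonnegative blur with finite support, and for a class of schemes that contains (2) with arbitrary matrices $P_n$ chosen independently of the data. It remains true if a fixed number of bounded scalars are chosen with full knowledge of the instance. Hence it covers NPDIT with the backtracking and extrapolation rules implemented in [1].

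Two consequences follow. First, if $a$ vanishes on one of these three lines and $c_u\to0$, then $c_uc_v$ is at least of order $1/N$. The averaged iterates of NPDIT attain this order with a constant $\nu$, one inner iteration and no extrapolation. When $a(\pi,\pi)=0$, no scheme in our class improves on them asymptotically by more than a factor of four, and overrelaxation reduces the gap to two. Second, if $a$ has no zeros and $s/a$ has its maximum on one of the three lines, then the best constant for $c_u=0$ is exactly $c_v=\max(s/a)/(2N+1)$. For denoising this is $\sqrt8/(2N+1)$.

**Related work.** Lower bounds in terms of matrix–vector products go back to Nemirovsky [10]; see [12] for recent results. The closest to ours are those of Ouyang and Xu [11], who obtain the orders $1/N$ and $1/N^2$ for bilinear saddle-point problems. Their operator is chosen by an adversary and cannot be inverted by the algorithm. The bounds for proximal oracles in [13, 14] use adversarial functions, and the slow examples in [15] concern particular methods. To our knowledge, no earlier lower bound applies to (1) with a prescribed blur and arbitrary preconditioners. On the other hand, oracle bounds such as those in [11, 13] allow arbitrary nonlinear processing, which we do not.

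We borrow the idea of viewing the output as a polynomial in a hidden parameter from Arjevani and Shamir [16] and from the polynomial method in query complexity [17]. In [16] the hidden parameter is the Hessian, on which the preconditioners may not depend. Here the Hessian and the regularizer are both known, and we hide the parameter in the direction of the gradient of the solution. Linearization at a saddle point is a standard tool [18]. The two upper bounds in Sect. 4 rest on known techniques, which are credited there.

**Paper organization.** Section 2 fixes the setting and defines the class of schemes. In Sect. 3 we construct the hard instances and prove (4). Section 4 compares the lower bound with NPDIT and with an accelerated scheme. Section 5 discusses limitations and open questions.

## 2 Preliminaries

Images are real functions on the grid $\mathbb Z_m^2$, so that $d=m^2$. We write $|\cdot|$ for the Euclidean norm of a pixel or parameter vector, and $\|\cdot\|$ for the Euclidean norm of an image or sequence and for the spectral norm. The discrete gradient is

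$$Wu(x)=\big(u(x_1+1,x_2)-u(x),\ u(x_1,x_2+1)-u(x)\big),$$

and $\|W\|^2\le8$. We set $H=A^TA$. The integer $N\ge1$ counts projections, and $M=2N+1$.

### 2.1 Basic definitions and results

**Definition 1** A function of $\theta\in\mathbb R^K$ has *degree at most $N$* if it is a linear combination of the functions $e^{2\mathrm i\,k\cdot\theta}$ with $k\in\mathbb Z^K$ and $|k_1|+\dots+|k_K|\le N$.

The next lemma is a form of the classical interpolation formula behind Bernstein's inequality.

**Lemma 1** *Let $\Theta=\{\vartheta_0,\dots,\vartheta_M\}$, where $\vartheta_0=0$ and $\vartheta_l=\frac{(2l-1)\pi}{2M}$ for $l\ge1$. Set $\mu_0=1$ and $\mu_l=\frac{(-1)^l}{M\sin\vartheta_l}$ for $l\ge1$. Then every univariate $p$ of degree at most $N$ satisfies*

$$\sum_{l=0}^M\mu_l\,p(\vartheta_l)=0,\qquad\text{and moreover}\qquad\sum_{l=1}^M\mu_l^2=1 .$$

*Proof* Let $\mathcal D(\theta)=\sum_{|k|\le N}e^{2\mathrm ik\theta}=\sin(M\theta)/\sin\theta$, so that $\mathcal D(\vartheta_l)=-M\mu_l$ for $l\ge1$. The mean of $e^{2\mathrm ik\vartheta_l}$ over $l=1,\dots,M$ vanishes when $0<|k|<M$. Hence $\frac1M\sum_{l=1}^M\mathcal D(\vartheta_l)p(\vartheta_l)$ is the constant term of $\mathcal Dp$, which is $p(0)$. This is the first identity. The second follows by taking $p=\mathcal D$. $\square$

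### 2.2 Problem formulation

The parameter $\lambda>0$ and the point spread function (PSF) $\kappa$ are fixed, and the following assumption is in force throughout.

**Assumption 1** We have $Au(x)=\sum_{x'}\kappa(x')u(x-x')$, where $\kappa\ge0$ is supported in $\{0,\dots,r\}^2$ and $\sum_x\kappa(x)=1$.

In particular, $\|A\|\le1$. We define

$$a(\xi)=\Big|\sum_x\kappa(x)e^{-\mathrm i\xi\cdot x}\Big|,\qquad s(\xi)=2\sqrt{\sin^2(\xi_1/2)+\sin^2(\xi_2/2)},$$

$$\Xi=\big\{t\mathbf n:\ 0<t\le\pi,\ \ \mathbf n\in\{(1,0),(0,1),(1,1)\}\big\}.$$

A pair $(\hat u,\hat v)$ is a saddle point of (1) if and only if

$$\nabla f(\hat u)+W^T\hat v=0,\qquad \hat v\in\mathcal B,\qquad \hat v(x)\cdot W\hat u(x)=\lambda|W\hat u(x)|\quad\forall x. \tag{5}$$

Thus $W\hat u$ is normal to $\mathcal B$ at $\hat v$, and the monotonicity of the normal cone gives

$$\langle v-\Pi(v)-\sigma W\hat u,\ \Pi(v)-\hat v\rangle\ge0,\qquad\forall v\in\mathbb R^{2d},\ \forall\sigma\ge0. \tag{6}$$

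An *instance* is a triple $(b,u_0,v_0)$ with $v_0\in\mathcal B$. We build hard instances on *admissible* grids, by which we mean that $m\ge3$ and $A$ is nonsingular. Such grids exist even when $a$ has zeros.

**Lemma 2** *The grid $\mathbb Z_m^2$ is admissible for all but finitely many primes $m$.*

*Proof* Let $\zeta=e^{2\pi\mathrm i/m}$, and let $\mathbb F$ be the field generated by the entries of $\kappa$. The algebraic numbers in $\mathbb F$ form a number field, which has finitely many subfields. The fields $\mathbb Q(\zeta)$ of distinct primes meet only in $\mathbb Q$. Hence, for all large primes, $\mathbb F\cap\mathbb Q(\zeta)=\mathbb Q$, and the minimal polynomial of $\zeta$ over $\mathbb F$ is $1+X+\dots+X^{m-1}$.

Each eigenvalue of $A$ is the value at $\zeta$ of a polynomial over $\mathbb F$ of degree less than $m$. This polynomial has at most $(r+1)^2$ nonzero coefficients, and they sum to one. If $m>(r+1)^2$, it cannot be a multiple of the minimal polynomial. $\square$

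### 2.3 Preconditioned projection schemes

**Definition 2** A *scheme* with $N$ projections on a given grid consists of scalars $\sigma_i>0$ and real matrices $B_i$, $C_{ik}$. On an instance $(b,u_0,v_0)$ it sets $g_0=\nabla f(u_0)+W^Tv_0$ and computes

$$\begin{aligned}
q_i&=\Pi\Big(v_0+\sigma_iWu_0+B_ig_0+\sum_{k<i}C_{ik}q_k\Big)-v_0,\qquad i=1,\dots,N,\\
u^{\rm out}&=u_0+B_{N+1}g_0+\sum_{k\le N}C_{N+1,k}\,q_k .
\end{aligned} \tag{7}$$

A scheme started at a saddle point stays there. Its matrices are unrestricted: they may be dense, and may depend on $\kappa$, $\lambda$, $m$ and $N$. To describe parameters that are selected while the method runs, we use families of schemes.

**Definition 3** Let $\Gamma\ge1$ and $Q\in\mathbb N$. A scheme is *$\Gamma$-bounded* if its matrices have norm at most $\Gamma$ and $\sigma_i\in[1/\Gamma,\Gamma]$. A *$(\Gamma,Q)$-family* is a set of $\Gamma$-bounded schemes, indexed by $\omega\in[0,1]^Q$, whose matrices are $\Gamma$-Lipschitz functions of $\omega$.

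**Lemma 3** *Fix $n\ge1$ and an affine combination of the iterates $u_0,\dots,u_n$ of (2).*

*(i) For any values of $\gamma_j\in\mathbb R$, $\alpha_j,\beta_j>0$ and any invertible $P_j$, the combination is the output of a scheme with $N=nk_{\max}$ projections.*

*(ii) Let $P_j=\bar P_j+\nu_jI$, with prescribed positive semidefinite matrices $\bar P_j$. Let each $(\gamma_j,\alpha_j,\beta_j,\nu_j)$ range in a fixed compact box in $\mathbb R\times(0,\infty)^3$. Then these schemes form a $(\Gamma,4n)$-family, with $\Gamma$ independent of the grid.*

*Proof* For all $u$ and $v$ we have

$$\nabla f(u)+W^Tv=g_0+H(u-u_0)+W^T(v-v_0). \tag{8}$$

By induction, every primal vector in (2) differs from $u_0$, and every dual vector from $v_0$, by a linear function of $g_0$ and of the $q_k$ computed so far. This proves (i), with each $\sigma_i$ equal to some $\beta_j/\alpha_j$.

The resulting matrices are polynomials, independent of the grid, in $H$, $W$, $W^T$, $P_j^{-1}$, $\gamma_j$, $\alpha_j^{\pm1}$ and $\beta_j$. In case (ii), $\|P_j^{-1}\|\le1/\nu_j$, and the derivative of $P_j^{-1}$ with respect to $\nu_j$ has norm at most $1/\nu_j^2$. The claim follows. $\square$

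**Remark 1** The three implementations of NPDIT in [1, Sect. 4.1] keep their parameters in such a box. Each of their runs therefore coincides with a run of one member of a fixed family. Rejected backtracking trials need not even be counted. Identity (8) also shows that Definition 2 includes the Chambolle–Pock method [20], its diagonally preconditioned version [7], and the split Bregman method [8] with exact linear solves, when their auxiliary variables are initialized at $Au_0-b$ or $Wu_0$, as appropriate.

**Definition 4** A pair $c_u,c_v\ge0$ is *attainable with $N$ projections* if one of the following holds.

(a) On every admissible grid, some scheme satisfies (3) for all instances and saddle points.

(b) There are $\Gamma$ and $Q$ such that every admissible grid has a $(\Gamma,Q)$-family with this property: for each instance and saddle point, at least one member satisfies (3).

## 3 A lower bound for preconditioned schemes

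Where the gradient of $\hat u$ is very small but nonzero, the Total Variation acts on small perturbations as a linear constraint, which freezes the direction of the gradient. Where the gradient is very large, it imposes no constraint. We let the frozen direction depend on an angle. The solution of the constrained problem is discontinuous at the angle zero, while the output of a scheme has degree at most $N$ in the angle.

### 3.1 The hard instances

Fix $\mathbf n\in\{(1,0),(0,1),(1,1)\}$, and let $\mathbf n^\perp$ be its rotation by a right angle. Define the unit vector

$$\tau(\theta)=\frac{-\sin\theta\ \mathbf n+\cos\theta\ \mathbf n^\perp}{|\mathbf n|},\qquad\text{so that}\qquad\tau(\theta)\cdot\mathbf n=-|\mathbf n|\sin\theta .$$

For sequences on $\mathbb Z$, set $\mathsf A\psi(y)=\sum_x\kappa(x)\psi(y-\mathbf n\cdot x)$ and $\mathsf D\psi(y)=\psi(y+1)-\psi(y)$. A *profile* is a nonzero, finitely supported real sequence $\psi$. We associate with it

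$$\mathsf e=\mathsf D^T\psi,\qquad\phi=\mathsf A^T\mathsf A\psi,\qquad\text{so that}\qquad\mathsf D^T\phi=\mathsf A^T\mathsf A\mathsf e. \tag{9}$$

The sequences $\mathsf e$, $\mathsf A\mathsf e$ and $\phi$ are nonzero. After translating $\psi$, we choose $\ell\ge1$ such that $\phi$ is supported in $\{0,\dots,\ell-1\}$, while $\mathsf e$ and $\mathsf A\mathsf e$ are supported in $\{0,\dots,\ell\}$.

Let $K\ge1$, and take an admissible grid with $m\ge K(\ell+1)+1$. *Line $y$* is the set of the $m$ pixels with $\mathbf n\cdot x\equiv y \pmod m$. For $j=1,\dots,K$, *block $j$* consists of the lines $o_j,\dots,o_j+\ell$, where $o_j=(j-1)(\ell+1)$. The first $\ell$ lines of each block are called *stiff*. All other lines of the grid are called *free*.

A finitely supported sequence $\varphi$ defines the image $\varphi^{[j]}(x)=\sum_{y\equiv\mathbf n\cdot x-o_j}\varphi(y)$. Since the entries of $\mathbf n$ are $0$ or $1$, we have, for every constant vector $\tau\in\mathbb R^2$,

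$$\begin{aligned}
A\varphi^{[j]}&=(\mathsf A\varphi)^{[j]}, & A^T\varphi^{[j]}&=(\mathsf A^T\varphi)^{[j]},\\
W\varphi^{[j]}&=(\mathsf D\varphi)^{[j]}\,\mathbf n, & W^T(\varphi^{[j]}\tau)&=(\tau\cdot\mathbf n)(\mathsf D^T\varphi)^{[j]} .
\end{aligned} \tag{10}$$

For $\theta\in\mathbb R^K$, let $T_\theta$ be the orthogonal projector on $\mathbb R^{2d}$ that acts as $\tau(\theta_j)\tau(\theta_j)^T$ at the stiff pixels of block $j$, and as zero at the free pixels. For $\theta\in\Theta^K$, set

$$e_\theta=\sum_{j:\,\theta_j=0}\mathsf e^{[j]},\qquad
w_\theta=-\sum_{j:\,\theta_j\ne0}\frac{\phi^{[j]}\,\tau(\theta_j)}{|\mathbf n|\sin\theta_j},\qquad
g=\sum_{j=1}^KH\mathsf e^{[j]} . \tag{11}$$

Up to a small scalar factor, $e_\theta$ and $w_\theta$ will be the initial primal and dual errors. The next lemma shows that they produce the same residual $g$ for every $\theta$.

**Lemma 4** *For all $\theta\in\Theta^K$ we have $T_\theta w_\theta=w_\theta$, $\ T_\theta We_\theta=0$ and $He_\theta+W^Tw_\theta=g$.*

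*Proof* The first identity holds because $\phi^{[j]}$ is supported on the stiff lines of block $j$. The field $W\mathsf e^{[j]}$ is parallel to $\mathbf n$ and is supported on the lines $o_j-1,\dots,o_j+\ell$. The first and last of these lines are free, and $\tau(0)\cdot\mathbf n=0$, which gives the second identity. By (9) and (10), $W^T$ maps the term of $w_\theta$ with index $j$, including its sign, to $(\mathsf D^T\phi)^{[j]}=H\mathsf e^{[j]}$. This gives the third. $\square$

To a scheme we associate the linear recursion

$$\bar q_i=T_\theta\Big(-B_ig+\sum_{k<i}C_{ik}\bar q_k\Big),\qquad
\Phi(\theta)=-B_{N+1}g+\sum_{k\le N}C_{N+1,k}\,\bar q_k . \tag{12}$$

The entries of $T_\theta$ have degree at most one, and $g$ does not depend on $\theta$. Hence $\Phi$ has degree at most $N$. The following lemma shows that (12) describes the scheme on actual instances of (1).

**Lemma 5** *Let $\theta\in\Theta^K$, $\Gamma\ge1$ and $\eta>0$. There is an image $b$ for which (1) has a unique saddle point $(\hat u,\hat v)$ and the following holds. For all sufficiently small $t>0$, every $\Gamma$-bounded scheme started at*

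$$u_0=\hat u-te_\theta,\qquad v_0=\Pi(\hat v-tw_\theta)$$

*satisfies $\ \|u^{\rm out}-\hat u-t(\Phi(\theta)-e_\theta)\|\le\eta t$.*

*Proof* The proof is given in Appendix A. $\square$

### 3.2 Worst-case analysis

Given $c_u,c_v\ge0$, a direction $\mathbf n$ and a profile, we set

$$\Lambda_u=\frac{c_u\|\mathsf e\|}{\|\mathsf A\mathsf e\|},\qquad
\Lambda_v=\frac{Mc_v\|\phi\|}{|\mathbf n|\,\|\mathsf A\mathsf e\|}. \tag{13}$$

We say that an instance *defeats* a scheme if its saddle point is unique and (3) fails.

**Theorem 1** *Suppose that Assumption 1 holds and that $\Lambda_u+\Lambda_v<1$ for some direction and profile.*

*(i) On every admissible grid with $m\ge\ell+2$, every scheme with $N$ projections is defeated by some instance.*

*(ii) For all $\Gamma$ and $Q$ there is $m_0$ with the following property. On every admissible grid with $m\ge m_0$, and for every $(\Gamma,Q)$-family with $N$ projections, a single instance defeats all members of the family.*

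*In both cases, the starting point can be taken arbitrarily close to the saddle point.*

The proof has three parts.

- Lemma 5 reduces both claims to an inequality for polynomials of degree at most $N$.
- For item (i), one block suffices, and the inequality follows from Lemma 1.
- For item (ii), we draw the angles of many blocks independently. A second moment estimate shows that no value of $\omega$ can suit enough of them at once.

*Proof* *Reduction.* The starting point of Lemma 5 satisfies $\|u_0-\hat u\|=t\|e_\theta\|$ and $\|v_0-\hat v\|\le t\|w_\theta\|$. It therefore suffices to find $\theta\in\Theta^K$ such that

$$\|A(\Phi(\theta)-e_\theta)\|^2>c_u^2\|e_\theta\|^2+c_v^2\|w_\theta\|^2 \tag{14}$$

for the given scheme, or for all members of the given family. Indeed, a single scheme is $\Gamma$-bounded for some $\Gamma$. For a family, (14) holds with a uniform margin by continuity in $\omega$ and compactness. In both cases we conclude by taking $\eta$ small in Lemma 5.

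The images $A\mathsf e^{[j]}$ have disjoint supports and squared norm $m\|\mathsf A\mathsf e\|^2$. Define the real functions

$$p_j(\theta)=\frac{\langle A\Phi(\theta),A\mathsf e^{[j]}\rangle}{m\|\mathsf A\mathsf e\|^2},\qquad j=1,\dots,K,$$

which have degree at most $N$. On $\Theta$, let $\delta$ be the indicator function of $\{0\}$, and let

$$R(0)=\Lambda_u,\qquad R(\vartheta_l)=\Lambda_v|\mu_l|\quad(l\ge1).$$

By Bessel's inequality, the left-hand side of (14) is at least $m\|\mathsf A\mathsf e\|^2\sum_j(p_j(\theta)-\delta(\theta_j))^2$. By (11) and (13), the right-hand side equals $m\|\mathsf A\mathsf e\|^2\sum_jR(\theta_j)^2$. Thus (14) follows from

$$\sum_{j=1}^K\big(\delta(\theta_j)-p_j(\theta)\big)^2>\sum_{j=1}^KR(\theta_j)^2. \tag{15}$$

Note that Lemma 1 gives

$$\sum_{l=0}^M|\mu_l|R(\vartheta_l)=\Lambda_u+\Lambda_v<1. \tag{16}$$

(i) Take $K=1$. If (15) failed for every $\theta\in\Theta$, Lemma 1 would give

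$$1=\sum_{l=0}^M\mu_l\big(\delta(\vartheta_l)-p_1(\vartheta_l)\big)\le\sum_{l=0}^M|\mu_l|R(\vartheta_l),$$

which contradicts (16).

(ii) By increasing $c_u$ and $c_v$ slightly, we may assume that both are positive. Then $0<R\le1$ on $\Theta$. Let $\theta_1,\dots,\theta_K$ be independent, with

$$\mathbb P(\theta_j=\vartheta_l)=\frac{|\mu_l|}{\Sigma\,R(\vartheta_l)},\qquad\Sigma=\sum_{l=0}^M\frac{|\mu_l|}{R(\vartheta_l)} .$$

Define $\chi(\vartheta_l)=\operatorname{sign}(\mu_l)R(\vartheta_l)$, and write $\chi_j=\chi(\theta_j)$ and $\delta_j=\delta(\theta_j)$. Lemma 1 and (16) yield

$$\mathbb E\big[\chi_je^{2\mathrm ik\theta_j}\big]=0\quad(|k|\le N),\qquad
\mathbb E\big[\chi_j\delta_j-\chi_j^2\big]=\frac{1-\Lambda_u-\Lambda_v}{\Sigma}=:4\eta_0>0. \tag{17}$$

We mark by $\omega$ the objects that belong to the member $\omega$ of the family, and set

$$Y=\sum_j(\chi_j\delta_j-\chi_j^2),\qquad Z_\omega=\sum_j\chi_j\,p_j^\omega(\theta).$$

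The terms of $Y$ are independent and have modulus at most one. By Chebyshev's inequality,

$$\mathbb P(Y\le2\eta_0K)\le\frac1{\eta_0^2K}. \tag{18}$$

We next bound $Z_\omega$. Since $\|T_\theta\|\le1$, induction in (12) provides a constant $\Gamma_1$, depending only on $\Gamma$ and $N$, such that

$$\|\Phi^\omega\|\le\Gamma_1\|g\|,\qquad\|\Phi^\omega-\Phi^{\omega'}\|\le\Gamma_1|\omega-\omega'|\,\|g\|.$$

Moreover, $\|g\|^2\le Km\|\mathsf A\mathsf e\|^2$, because $\|A\|\le1$. The inequalities of Bessel and Cauchy–Schwarz now give, for every $\theta$,

$$\sum_j(p_j^\omega)^2\le\Gamma_1^2K,\qquad|Z_\omega-Z_{\omega'}|\le\Gamma_1K|\omega-\omega'|. \tag{19}$$

Let $i\ne j$. The product $p_i^\omega p_j^\omega$ has degree at most $2N$, so each of its monomials $e^{2\mathrm i\,k\cdot\theta}$ has $|k_i|\le N$ or $|k_j|\le N$. Independence and (17) imply $\mathbb E[\chi_i\chi_jp_i^\omega p_j^\omega]=0$. Consequently,

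$$\mathbb E Z_\omega^2=\sum_j\mathbb E\big[\chi_j^2(p_j^\omega)^2\big]\le\Gamma_1^2K,\qquad
\mathbb P\big(|Z_\omega|\ge\eta_0K\big)\le\frac{\Gamma_1^2}{\eta_0^2K}. \tag{20}$$

Let $\mathcal N$ be a finite $(\eta_0/\Gamma_1)$-net of $[0,1]^Q$. Choose an integer $K>(1+\Gamma_1^2\,\#\mathcal N)/\eta_0^2$, and set $m_0=K(\ell+1)+1$. These numbers depend neither on the grid nor on the family.

By (18) and (20), some $\theta$ satisfies $Y>2\eta_0K$ and $|Z_\omega|<\eta_0K$ for all $\omega\in\mathcal N$. By (19), it then satisfies $Z_\omega<Y$ for all $\omega\in[0,1]^Q$. Hence

$$\sum_j\chi_j(\delta_j-p_j^\omega)=Y-Z_\omega+\sum_j\chi_j^2>\sum_j\chi_j^2,\qquad\forall\omega\in[0,1]^Q .$$

Since $\chi_j^2=R(\theta_j)^2$, the Cauchy–Schwarz inequality gives (15) for all $\omega$. $\square$

**Corollary 1** *If $(c_u,c_v)$ is attainable with $N$ projections, then (4) holds for every $\xi\in\Xi$ with $a(\xi)>0$.*

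*Proof* Write $\xi=t\mathbf n$, and let $\psi_k(y)=\cos(ty)$ for $0\le y<k$ and $\psi_k(y)=0$ otherwise. A convolution $\mathsf C$ with a finite real kernel acts on $\psi_k$ as it does on the infinite wave, except at a bounded number of entries, which stay bounded. Hence $\|\mathsf C\psi_k\|/\|\psi_k\|$ tends to the modulus of the symbol of $\mathsf C$ at $t$. These moduli are $a(\xi)$ for $\mathsf A$ and $s(\xi)/|\mathbf n|$ for $\mathsf D$.

Thus, for the profiles $\psi_k$, the sum $\Lambda_u+\Lambda_v$ tends to the left-hand side of (4). If this limit were less than one, Theorem 1 and Lemma 2 would exclude both cases of Definition 4. $\square$

**Remark 2** Item (i) already has content on small images. For $A=I$, take $\mathbf n=(1,1)$ and let $\psi$ be a unit impulse. Then $\ell=1$, $\Lambda_u=c_u$ and $\Lambda_v=Mc_v/2$. Hence a scheme that satisfies (3) for all denoising instances on the $3\times3$ grid has $c_u+(N+\frac12)c_v\ge1$, however large $N$ is.

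## 4 Application to image deblurring

### 4.1 Blurs whose transfer function vanishes

Let $\nu>0$, $\epsilon\in(0,1]$, $\varrho\in(0,2]$ and $P=H+\nu I$. Consider the iteration

$$\begin{cases}
\tilde v_n=\Pi\Big(v_n+\frac\nu8W\big[u_n-\epsilon P^{-1}(\nabla f(u_n)+W^Tv_n)\big]\Big),\\
\tilde u_n=u_n-\epsilon P^{-1}\big(\nabla f(u_n)+W^T\tilde v_n\big),\\
(u_{n+1},v_{n+1})=(u_n,v_n)+\varrho\,(\tilde u_n-u_n,\ \tilde v_n-v_n),
\end{cases} \tag{21}$$

with output $u^{\rm out}=\frac1N\sum_{n=0}^{N-1}\tilde u_n$. By (8), this is a scheme with $N$ projections. For $\varrho=1$, the iteration is stationary NPDIT with $k_{\max}=1$, $\gamma_n=0$, $\alpha_n=\epsilon$ and $\beta_n=\epsilon\nu/8$. The backtracking test always accepts this steplength [1, Remark 5]. We also allow the limiting value $\epsilon=1$.

An ergodic $\mathcal O(1/N)$ rate for the unscaled method is proved in [4]. We need explicit constants, which follow from the proximal point argument of [19].

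**Proposition 1** *On every grid, the scheme (21) satisfies (3) with*

$$c_u^2=\frac{\nu+1-\epsilon}{2\varrho\epsilon N},\qquad c_v^2=\frac4{\varrho\nu N}.$$

*In particular, $c_uc_v=\sqrt2/(\varrho N)$ for $\epsilon=1$.*

*Proof* The matrices $G=P/\epsilon-H$ and $D=\frac8\nu I-\epsilon WP^{-1}W^T$ are positive semidefinite, with $\|G\|\le(\nu+1-\epsilon)/\epsilon$ and $\|D\|\le8/\nu$. The second line of (21) and (5) give

$$G(u_n-\tilde u_n)=H(\tilde u_n-\hat u)+W^T(\tilde v_n-\hat v).$$

The square bracket in (21) equals $\tilde u_n-\epsilon P^{-1}W^T(v_n-\tilde v_n)$. Hence (6) with $\sigma=\nu/8$ gives

$$\langle D(v_n-\tilde v_n)+W(\tilde u_n-\hat u),\ \tilde v_n-\hat v\rangle\ge0.$$

Write $z=(u,v)$, and let $\langle\cdot,\cdot\rangle_*$ be the semi-inner product defined by $\operatorname{diag}(G,D)$. The two relations above imply $\|A(\tilde u_n-\hat u)\|^2\le\langle z_n-\tilde z_n,\tilde z_n-\hat z\rangle_*$. Therefore

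$$\begin{aligned}
\|z_{n+1}-\hat z\|_*^2&=\|z_n-\hat z\|_*^2-2\varrho\langle z_n-\tilde z_n,\tilde z_n-\hat z\rangle_*-\varrho(2-\varrho)\|z_n-\tilde z_n\|_*^2\\
&\le\|z_n-\hat z\|_*^2-2\varrho\|A(\tilde u_n-\hat u)\|^2 .
\end{aligned}$$

Summing over $n$ and using convexity, we obtain $\|A(u^{\rm out}-\hat u)\|^2\le\|z_0-\hat z\|_*^2/(2\varrho N)$. $\square$

**Theorem 2** *Suppose that Assumption 1 holds and that $a(\xi_0)=0$ for some $\xi_0\in\Xi$. For each $N$, let $(c_{u,N},c_{v,N})$ be attainable with $N$ projections, and assume that $c_{u,N}\to0$. Then*

$$\liminf_{N\to\infty}\ N\,c_{u,N}\,c_{v,N}\ \ge\ \frac{s(\xi_0)}8 .$$

*Hence the rate $1/N$ of Proposition 1 is optimal.*

*Proof* Write $\xi_0=t_0\mathbf n$. The function $t\mapsto a(t\mathbf n)$ is continuous, equals one at $t=0$, and has finitely many zeros in $[0,\pi]$. Letting $\xi\to\xi_0$ in (4) shows that $c_{u,N}>0$.

For large $N$, let $t_N$ be the largest $t\in(0,t_0)$ with $a(t\mathbf n)=2c_{u,N}$. If $t<t_0$ and $a(t\mathbf n)>0$, then $t_N>t$ eventually, by the intermediate value theorem. Thus $t_N\to t_0$. At $\xi=t_N\mathbf n$, inequality (4) reads

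$$c_{u,N}\,c_{v,N}\ge\frac{s(t_N\mathbf n)}{4(2N+1)},$$

and the claim follows. $\square$

**Remark 3** Suppose that the PSF has even size $r+1$ and is symmetric, in the sense that $\kappa(x_1,x_2)=\kappa(r-x_1,x_2)$. Then $a(\pi,\pi)=0$. Examples are the Gaussian and out-of-focus PSFs centred in a $10\times10$ window, which is the size used in [1].

Since $s(\pi,\pi)=\sqrt8$, the limit in Theorem 2 is at least $\sqrt2/4$. With $\epsilon=1$, Proposition 1 gives the value $\sqrt2$ for $\varrho=1$, and $\sqrt2/2$ for $\varrho=2$. Thus prescribed scaling matrices, longer inner loops, and the adaptive rules covered by Lemma 3 can improve the product $c_uc_v$ of averaged stationary NPDIT by an asymptotic factor of at most four, at an equal number of projections. Overrelaxation already provides a factor of two.

### 4.2 Invertible blurs and denoising

Assume now that $a$ has no zeros, and set

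$$L=\max_{\xi\in\mathbb R^2}\frac{s(\xi)^2}{a(\xi)^2},\qquad U(v)=H^{-1}(A^Tb-W^Tv).$$

Starting from $S_0=U(v_0)$, compute for $n=1,\dots,N$

$$\begin{cases}
\tilde v_n=\Pi\big(v_{n-1}+L^{-1}W(S_{n-1}+U(v_{n-1}))\big),\\
v_n=2\tilde v_n-v_{n-1},\qquad S_n=S_{n-1}+2U(\tilde v_n),
\end{cases} \tag{22}$$

and return $u^{\rm out}=S_N/(2N+1)$. Since $U(v)=u_0-H^{-1}(g_0+W^T(v-v_0))$, this is a scheme with $\sigma_n=2n/L$.

Acceleration by linearly growing dual steps goes back to [20]. Its combination with Peaceman–Rachford reflections is the idea of the fast Douglas–Rachford method [14], and (22) adapts that idea to problem (1).

**Theorem 3** *Suppose that Assumption 1 holds and that $a$ has no zeros.*

*(i) On every grid, the scheme (22) satisfies (3) with $c_u=0$ and $c_v=\sqrt L/(2N+1)$.*

*(ii) There is $c>0$, depending only on $\kappa$, such that every pair attainable with $N$ projections satisfies $\max(c_u,c_v)\ge c/N$.*

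*(iii) If $s/a$ attains its maximum at a point of $\Xi$, then, for every $N$, the pair $(0,c_v)$ is attainable with $N$ projections if and only if $c_v\ge\sqrt L/(2N+1)$.*

*Proof* (i) Let $V=WA^{-1}$ and $E=LI-VV^T$. Fourier diagonalization gives $\|V\|^2\le L$, so $E$ is positive semidefinite. By (5), $A(U(v)-\hat u)=-V^T(v-\hat v)$. Set

$$X_n=A\big(S_n-(2n+1)\hat u\big),\qquad Y_n=v_n-\hat v,\qquad\tilde Y_n=\tilde v_n-\hat v .$$

Then $X_n=X_{n-1}-2V^T\tilde Y_n$ and $Y_n=2\tilde Y_n-Y_{n-1}$. Inequality (6) with $\sigma=2n/L$, multiplied by $L$, gives

$$\begin{aligned}
0&\le\langle L(Y_{n-1}-\tilde Y_n)+VX_{n-1}-VV^TY_{n-1},\ \tilde Y_n\rangle\\
&=\langle E(Y_{n-1}-\tilde Y_n),\tilde Y_n\rangle+\langle X_{n-1}-V^T\tilde Y_n,V^T\tilde Y_n\rangle\\
&=\tfrac14\big(\langle EY_{n-1},Y_{n-1}\rangle-\langle EY_n,Y_n\rangle\big)+\tfrac14\big(\|X_{n-1}\|^2-\|X_n\|^2\big).
\end{aligned}$$

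Since $X_0=-V^TY_0$, summing over $n$ yields $\|X_N\|^2\le\|X_0\|^2+\langle EY_0,Y_0\rangle=L\|Y_0\|^2$. This is the claim.

(ii) Apply Corollary 1 at any fixed $\xi\in\Xi$.

(iii) Sufficiency is item (i). Necessity is Corollary 1 at the maximum point. $\square$

**Remark 4** The hypothesis of item (iii) holds whenever $a$ attains a positive minimum at $(\pi,\pi)$. For denoising, the estimate

$$\|u^{\rm out}-\hat u\|\le\frac{\sqrt8}{2N+1}\,\|v_0-\hat v\|$$

is therefore the best of its form. In this case (22) solves no linear system, so data-independent preconditioning does not even improve the constant.

## 5 Conclusions and future work

We have bounded the worst-case gain from linear preconditioning in isotropic Total Variation deblurring, for each fixed blur. When the transfer function vanishes on an axis or on the main diagonal, the stationary Tikhonov scaling of [1] already gives the optimal order in (3). A better order, uniformly in the image size, requires leaving the class of Definition 4, for example through matrices that depend on the current image pixel by pixel.

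The scope of the result is limited in three ways. The worst case ranges over starting points, and we make no claim for a prescribed start such as $u_0=b$, $v_0=0$. The initial distances are Euclidean, so there is no conflict with gains measured in other norms [9] or observed on typical images [1]. Finally, the image size $m_0$ needed for adaptive parameters is very large, and we have not tried to reduce it.

Two questions remain open. The first is to close the factor of two in Remark 3. The second concerns transfer functions that vanish only outside $\Xi$, for which Corollary 1 and Proposition 1 place the optimal rate between $1/N^2$ and $1/N$.

## Appendix A Proof of Lemma 5

Exchanging the coordinates if necessary, we assume that $\mathbf n=(1,n_2)$ with $n_2\in\{0,1\}$. We denote by $y\in\{0,\dots,m-1\}$ the line of the pixel $x$. The gradient at a stiff pixel involves only pixels of its own block.

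*Step 1. An image with prescribed gradient directions.* We construct an image $z$ such that $Wz(x)$ is nonzero and orthogonal to $\tau(\theta_j)$ at every stiff pixel of block $j$. Outside the blocks, set $z=0$. On a block with $\theta_j=0$, set $z(x)=y$, so that $Wz=\mathbf n$ at its stiff pixels.

Consider a block with $\theta_j\ne0$, and write $\tau(\theta_j)=(\tau_1,\tau_2)$. Then $\tau_1+n_2\tau_2=\tau(\theta_j)\cdot\mathbf n\ne0$. Let $\zeta=e^{2\pi\mathrm i/m}$, which is not real because $m\ge3$, and define

$$\rho=1-\frac{\tau_2}{\tau_1}(\zeta-1)\quad\text{if }n_2=0,\qquad
\rho=\frac{\tau_1+\tau_2}{\tau_1+\tau_2\zeta}\quad\text{if }n_2=1 .$$

In both cases $\rho$ is well defined and nonzero, and $\tau_1(\rho-1)+\tau_2(\rho^{n_2}\zeta-1)=0$. On this block, set $z(x)=\operatorname{Re}(c\,\rho^y\zeta^{x_2})$, where $c\in\mathbb C$ and $|c|=1$. At its stiff pixels,

$$Wz(x)=\operatorname{Re}\Big(c\,\rho^y\zeta^{x_2}\,\big(\rho-1,\ \rho^{n_2}\zeta-1\big)\Big),$$

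which is orthogonal to $\tau(\theta_j)$. The vector $(\rho-1,\rho^{n_2}\zeta-1)$ is nonzero because $\zeta\ne1$. Hence $Wz(x)$ vanishes for at most two values of $c$ per pixel, and we choose any other $c$.

*Step 2. The data.* There are $m-K\ell\ge2$ free lines. We can therefore assign nonzero increments to the free lines, and zero increments to the stiff lines, with total sum zero. Summing these increments gives an image $z'$, constant on each line, with $Wz'=0$ at the stiff pixels and $Wz'\ne0$ at the free ones.

For large $\Omega>0$, the image $\hat u=\Omega^{-1}z+\Omega z'$ has a nonzero gradient at every pixel. Set

$$\hat v(x)=\lambda\frac{W\hat u(x)}{|W\hat u(x)|},\qquad b=A\hat u+A^{-T}W^T\hat v .$$

Then (5) holds. The minimizer $\hat u$ is unique because $A$ is nonsingular, and (5) then determines $\hat v$.

*Step 3. The derivative of the projection.* For $\sigma>0$, the field $\hat v+\sigma W\hat u$ has modulus greater than $\lambda$ at every pixel, so $\Pi$ is smooth near it. The Jacobian $J_\sigma$ of $\Pi$ at this point acts at the pixel $x$ as

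$$\frac{\lambda}{\lambda+\sigma|W\hat u(x)|}\Big(I-\frac{\hat v(x)\hat v(x)^T}{\lambda^2}\Big).$$

At a stiff pixel of block $j$, the matrix in parentheses is $\tau(\theta_j)\tau(\theta_j)^T$, and the scalar factor tends to one as $\Omega\to\infty$. At a free pixel, the factor tends to zero. Hence

$$J_\sigma\to T_\theta\quad\text{as }\Omega\to\infty,\qquad\text{uniformly for }\sigma\in[1/\Gamma,\Gamma]. \tag{A1}$$

*Step 4. Linearization of the scheme.* Fix a large $\Omega$. Since $w_\theta(x)\cdot\hat v(x)=0$ at every pixel, we have

$$v_0(x)=\lambda\,\frac{\hat v(x)-tw_\theta(x)}{|\hat v(x)-tw_\theta(x)|}.$$

This is smooth in $t$, with derivative $-w_\theta(x)$ at $t=0$. At $t=0$ we have $g_0=0$. By induction, all $q_i$ vanish there, and the argument of the $i$th projection is $\hat v+\sigma_iW\hat u$.

The coefficients of the $\Gamma$-bounded schemes on our grid form a compact set $\mathcal C$. By Step 3, $u^{\rm out}$ is a smooth function of $t$ and of the coefficients in a neighbourhood of $\{0\}\times\mathcal C$. Denoting by a dot the derivative with respect to $t$ at zero, we obtain

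$$u^{\rm out}=\hat u+t\,\dot u^{\rm out}+\mathcal O(t^2),\qquad\text{uniformly on }\mathcal C. \tag{A2}$$

Lemma 4 gives $\dot g_0=-He_\theta-W^Tw_\theta=-g$. Differentiating (7), we find

$$\begin{aligned}
\dot q_i&=\big(w_\theta-J_{\sigma_i}w_\theta-\sigma_iJ_{\sigma_i}We_\theta\big)+J_{\sigma_i}\Big(-B_ig+\sum_{k<i}C_{ik}\dot q_k\Big),\\
\dot u^{\rm out}&=-e_\theta-B_{N+1}g+\sum_{k\le N}C_{N+1,k}\,\dot q_k .
\end{aligned}$$

By (A1) and Lemma 4, the first parenthesis tends to zero as $\Omega\to\infty$. Induction on $i$ gives $\dot q_i\to\bar q_i$, and so $\dot u^{\rm out}\to\Phi(\theta)-e_\theta$, uniformly on $\mathcal C$. We first choose $\Omega$ so that the difference between these two vectors has norm at most $\eta/2$. The claim then follows from (A2) for all small $t>0$. $\square$
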